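# Distribution Regression at Optimal Cost: Stochastic Gradient Descent with Multilevel Sketches

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kernel distribution regression learns from $n$ labelled bags of $N$ points each. Mücke showed that tail-averaged stochastic gradient descent (SGD) attains the minimax excess risk $n^{-2r/(2r+\nu)}$, where $r$ and $\nu$ are the regularity and capacity exponents. At the bag sizes required there, the algorithm evaluates the embedding kernel on the order of $n^4$ times or more. We replace its gradients by multilevel sketches and prove a sharper risk bound under a weaker smoothness assumption. For the usual smooth kernels and $2r+\nu>1$, the minimax rate is then attained in one pass with $n^{1+1/(2r+\nu)}$ evaluations, up to logarithms. We prove a matching lower bound for all adaptive kernel methods. This determines the trade-off between kernel evaluations and accuracy.

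## 1 Introduction

In distribution regression (DR), each covariate is a probability measure that is seen only through a bag of sample points. The standard approach uses two kernels. An embedding kernel $G$ maps each measure into a Hilbert space, and an outer kernel $K$ is used for regression on that space.

Szabó et al. [21] proved that kernel ridge regression (KRR) attains the one-stage minimax rate of [3] when the bags are large enough. Fang et al. [8] removed a logarithm from the required bag size. Bachoc et al. [1] reduced it polynomially for the Gaussian outer kernel. With the aim of saving computation, Mücke [17] analyzed tail-averaged mini-batch SGD. Her main theorem bounds the risk in terms of the step size $\eta$, the batch size $b$ and the number of iterations $T$, for every regularity $r>0$.

These methods share a bottleneck. Comparing two bags takes $N^2$ evaluations of $G$, and even one pass of SGD compares order $n^2$ pairs of bags. Random features reduce this cost for shift-invariant $G$. Wang et al. [23] recently analyzed them for the linear outer kernel, with a method that still processes all $nN$ points. Lower bounds on kernel evaluations are known for one-stage problems [4, 9]. We know of none for two-stage sampling.

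**Contributions.** We improve the main theorem of [17] in accuracy and in cost, and show that the new cost is optimal.

- We give a risk bound for SGD with sketched gradients (Theorem 3.4). It covers every kernel admitted in [17] and every $r>0$, and it needs only one pass.
- For smooth outer kernels and $2r+\nu>1$, a budget of $Q$ evaluations of $G$ gives, up to logarithms, the excess risk
$$n^{-\frac{2r}{2r+\nu}}+Q^{-\frac{2r}{2r+\nu+1}} .$$
This includes the linear, polynomial, Gaussian, Cauchy and inverse multiquadric kernels.
- No kernel method does better, however large the bags are and however adaptively it spends its budget (Theorem 3.7).

**Outline.** Section 2 describes the problem, the cost model and the algorithm. Section 3 states the results and Section 4 discusses them. The proofs are in the appendices.

## 2 The Distribution Regression Problem

Let $\mathcal X$ be a compact space and $\mathcal M^+(\mathcal X)$ its set of Borel probability measures. The pairs $(x_i,y_i)$, $i\le n$, are i.i.d. in $\mathcal M^+(\mathcal X)\times[-M,M]$. We observe $y_i$ and a bag of $N$ points which, given the pairs, are drawn independently from $x_i$.

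### 2.1 Embeddings and Excess Risk

Let $G$ be a continuous positive semidefinite kernel on $\mathcal X$ with $G(s,s)\le\gamma^2$. The mean embedding of $x$ is $\mu_x=\int G(s,\cdot)\,dx(s)\in\mathcal H_G$. Let $K$ be a kernel on the convex set of all mean embeddings, with $K(\mu,\mu)\le\kappa^2$, and write $K_\mu=K(\mu,\cdot)\in\mathcal H_K$.

Let $\rho_\mu$ be the law of $\mu_x$, let $S_K:\mathcal H_K\to L^2(\rho_\mu)$ be the inclusion, and put $L_K=S_KS_K^*$. The regression function is $f_\rho(\mu_x)=\mathbb E[y\mid\mu_x]$. The excess risk of $h\in\mathcal H_K$ is $\|S_Kh-f_\rho\|_{L^2}^2$. The information lost by the embedding is measured by
$$\chi^2=\mathbb E\big(\mathbb E[y\mid x]-f_\rho(\mu_x)\big)^2\le M^2 .$$
We have $\chi=0$ whenever $G$ is characteristic, that is, whenever $x\mapsto\mu_x$ is injective.

### 2.2 Our Cost Model

In statements about cost, and only there, we assume that
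$$K(\mu,\mu')=F\big(\|\mu\|^2,\|\mu'\|^2,\langle\mu,\mu'\rangle\big)\tag{2.1}$$
for a known function $F$. This makes $K$ computable from values of $G$. It holds for all radial and all dot-product kernels.

A *procedure* sees the labels and may ask for the value of $G$ at any two sample points. It may be adaptive and randomized, and it has no other access to the points. Its *cost* is the expected number of values it asks for.

A *kernel method* is a procedure that returns a finite expansion $\hat h=\sum_l a_lK_{\tilde\mu_l}$, where each $\tilde\mu_l$ embeds a probability measure on the points of one bag. The length of the expansion is unrestricted. KRR, gradient descent, SGD and their Nyström versions are kernel methods.

### 2.3 Solving DR With Sketched SGD

Fix $\eta$, $b$, an even $T$, and a depth $J\ge0$. With $\alpha$ and $r$ as in Assumptions 3.1 and 3.2 below, put
$$\tau=\eta T,\qquad\lambda=1/\tau,\qquad\Lambda=\lceil\log n\rceil,\qquad\vartheta=2^{-\alpha/2},\qquad q_j=\Lambda2^j .$$
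Let $m=2^{\bar\ell}$ be the smallest power of two with $m\ge\Lambda\tau^{r\vee1}$.

**Increments.** An increment $\Delta_j$ of order $j$ uses $q_j$ points of one bag. Distinct increments always use disjoint points. We set $\Delta_0=K_{\hat\mu}$, where $\hat\mu$ is the empirical embedding of the $q_0$ points. For $j\ge1$, let $\hat\mu'$ and $\hat\mu''$ be the empirical embeddings of the two halves of the $q_j$ points, and set
$$\Delta_j=\Big(K_{(\hat\mu'+\hat\mu'')/2}-\tfrac12K_{\hat\mu'}-\tfrac12K_{\hat\mu''}\Big)\,\mathbf 1\big\{\|\hat\mu'-\hat\mu''\|\le8\gamma2^{-j/2}\big\}.$$

**Landmarks.** Reserve the first $m$ bags, and take from each one increment of every order $j\le J$. For $0\le\ell\le\bar\ell$, the landmarks of level $\ell$ are the first $\lfloor\vartheta^j2^\ell\rfloor$ of these increments of order $j$, for all $j\le J$. Let $P_\ell$ be the orthogonal projection onto their span. The spans are nested. Put $P_{-1}=0$ and $P=P_{\bar\ell}$.

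**Sketches.** For $j\le J$ and $\ell\le\bar\ell$, let
$$w_{j\ell}=\tau\Lambda^3\min\{\vartheta^{2j},\,\vartheta^j2^{-\ell}\}.$$
Given a bag, define $\bar\Delta_{j\ell}$ as follows. If $w_{j\ell}\ge1$, it is the average of $\lceil w_{j\ell}\rceil$ increments of order $j$. Otherwise an independent coin makes it $\Delta_j/w_{j\ell}$ with probability $w_{j\ell}$, and zero with the remaining probability. A *sketch* of the bag is
$$\phi=\sum_{j=0}^J\sum_{\ell=0}^{\bar\ell}(P_\ell-P_{\ell-1})\bar\Delta_{j\ell}.$$

**The recursion.** Iteration $t$ takes a batch $\mathcal B_t$ of $b$ new bags and forms two sketches $\phi_i,\phi_i'$ of each. Starting from $h_0=0$, let
$$h_{t+1}=h_t-\frac\eta b\sum_{i\in\mathcal B_t}\big(\langle h_t,\phi_i\rangle-y_i\big)\phi_i',\qquad\bar h_T=\frac2T\sum_{t=T/2+1}^Th_t.\tag{2.2}$$
The output is $\hat h=\bar h_T\mathbf 1\{\|\bar h_T\|\le n\}$. The cut-off only guards against a rare bad draw of the landmarks. Under (2.1), this algorithm is a kernel method.

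The design rests on the following balance. After $2^\ell$ landmarks are projected out, the remaining covariance has operator norm about $2^{-\ell}$. We show that SGD tolerates input noise whose covariance has operator norm $\lambda$, even when its trace is large. Level $\ell$ therefore needs about $\tau2^{-\ell}$ samples, each of cost about $2^\ell$. So every level costs about $\tau$.

## 3 Main Results

Our first assumption controls a second difference of the feature map.

**Assumption 3.1 (Midpoint Hölder Property).** The map $\mu\mapsto K_\mu$ is continuous, and for some $\alpha\in(0,2]$ and $L\ge0$,
$$\big\|K_{(\mu+\mu')/2}-\tfrac12K_\mu-\tfrac12K_{\mu'}\big\|\le L\|\mu-\mu'\|^\alpha\quad\text{for all }\mu,\mu'.$$

The condition $\|K_\mu-K_{\mu'}\|\le L\|\mu-\mu'\|^\alpha$, $\alpha\le1$, of [17] implies Assumption 3.1 by the triangle inequality.

Many kernels satisfy Assumption 3.1 with $\alpha=2$. This is clear for the linear kernel and for $(1+\langle\mu,\mu'\rangle)^p$, whose feature maps are polynomials. For $K=\varphi(t)$ with $t=\|\mu-\mu'\|^2$, the squared left-hand side is $\frac32\varphi(0)-2\varphi(t/4)+\frac12\varphi(t)$. This is $O(t^2)$ if $\varphi\in C^2$, which covers the Gaussian, Cauchy and inverse multiquadric kernels.

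The other two assumptions are those of [17].

**Assumption 3.2 (Regularity).** For some $r>0$, $f_\rho=L_K^rh_\rho$ with $\|h_\rho\|_{L^2}\le R$.

**Assumption 3.3 (Effective Dimension).** For some $\nu\in(0,1]$ and all $t>0$, $\mathcal N(t):=\operatorname{tr}\big(L_K(L_K+t)^{-1}\big)\le c_\nu t^{-\nu}$.

**Theorem 3.4.** *Suppose Assumptions 3.1 and 3.2 hold. There are constants $n_0$ and $C$, depending only on $\gamma,\kappa,M,\alpha,L,r,R$, with the following property. Let $n\ge n_0$, $\eta\le1/(4\kappa^2)$, and*
$$1\le\tau\le2^{\alpha J}\le n^3,\qquad m\le bT\le n/2,\qquad N\ge C\Lambda^6\max\{\tau,2^J\}.$$
*Then the bags contain enough points to run (2.2), and*
$$\mathbb E\|S_K\hat h-f_\rho\|_{L^2}^2\le C\left(\tau^{-2r}+\frac{1+\mathcal N(\lambda)}{bT}+\frac{\tau^{(1-2r)_+}+\chi^2\tau}{2^{\alpha J}}\right).\tag{3.1}$$
*Under (2.1), the cost is at most*
$$C\Lambda^8\,2^{(2-\alpha)J}\big(\tau bT+\tau^{2(r\vee1)}\big).\tag{3.2}$$

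In the corollaries, Assumptions 3.1–3.3 hold and $n$ is large. Put $\beta=2r+1$. If $\chi=0$, one may take the smaller value $\beta=\max\{2r,1\}$. We choose the least $J$ with $2^{\alpha J}\ge\tau^\beta$ and require
$$n/4\le bT\le n/2,\qquad N\ge C\log^6(n)\,\tau^{\max\{1,\beta/\alpha\}}.\tag{3.3}$$
All $(b,\eta,T)$ with $\eta\le1/(4\kappa^2)$ and the stated value of $\tau$ are allowed. These range from $b=1$ with a small step size to a constant step size with $b\asymp n/\tau$.

### 3.1 Well-specified Case

**Corollary 3.5.** *Let $r\ge\frac12$ and $\tau\asymp n^{1/(2r+\nu)}$. Then*
$$\mathbb E\|S_K\hat h-f_\rho\|_{L^2}^2\le Cn^{-\frac{2r}{2r+\nu}},$$
*at a cost of at most $C\log^8(n)\,n\,\tau^{1+\beta(2-\alpha)/\alpha}$. For $\alpha=2$, this cost is $C\log^8(n)\,n^{1+1/(2r+\nu)}$.*

### 3.2 Mis-specified Case

**Corollary 3.6.** *Let $r<\frac12$.*

1. *If $2r+\nu>1$ and $\tau\asymp n^{1/(2r+\nu)}$, the conclusions of Corollary 3.5 hold.*
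2. *If $2r+\nu\le1$ and $\tau=n/(8\Lambda)$, the expected excess risk is at most $C(\log(n)/n)^{2r}$. The cost is at most $C\log^8(n)\,n\,\tau^{1+\beta(2-\alpha)/\alpha}$.*

### 3.3 Optimality of the Cost

Fix a kernel of the form (2.1) on the unit ball of $\ell^2$, bounded by $\kappa^2$. Assume that for some $c_-,c_+>0$,
$$c_-t\le F(t,t,t)-F(t,t,0)\le c_+t\qquad(0<t\le1).\tag{3.4}$$
All five kernels named after Assumption 3.1 satisfy (3.4).

Fix $r,R>0$, $\nu\in(0,1]$ and $c_\nu>\kappa^{2\nu}$. A *problem* consists of $\mathcal X$, $G$ and the law of $(x,y)$. Let $\mathcal P$ be the class of problems with $\gamma=M=1$ that satisfy Assumptions 3.2 and 3.3.

**Theorem 3.7.** *There is $c>0$ such that the following holds for all $n,N,Q\ge1$, with*
$$\delta(n,Q)=n^{-\frac{2r}{2r+\nu}}+Q^{-\frac{2r}{2r+\nu+1}}.$$

1. *Every kernel method of cost at most $Q$ on $\mathcal P$ satisfies $\sup_{\mathcal P}\mathbb E\|S_K\hat h-f_\rho\|_{L^2}^2\ge c\,\delta(n,Q)$.*
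2. *Suppose an arbitrary procedure also receives $n'\ge16n^{\nu/(2r+\nu)}$ independent unlabelled bags and must predict $f_\rho$ for each. If its total cost is at most $Q$ on $\mathcal P$, its worst-case mean squared error is at least $c\,\delta(n,Q)$.*

*Both bounds already hold over the problems with characteristic $G$.*

**Corollary 3.8 (Computational-Statistical Trade-off).** *Suppose in addition that Assumption 3.1 holds with $\alpha=2$ and that $2r+\nu>1$. Let $n$ and $Q$ be large, and let $N$ satisfy (3.3) with $\tau=n^{1/(2r+\nu)}$ and $\beta=2r+1$. Then*
$$c\,\delta(n,Q)\le\inf_{\hat h}\sup_{\mathcal P}\mathbb E\|S_K\hat h-f_\rho\|_{L^2}^2\le C\,\delta\big(n,Q/\log^8Q\big),$$
*where the infimum is over kernel methods of cost at most $Q$. Sketched SGD attains the upper bound.*

## 4 Discussion of Results

**Comparison to two-stage SGD.** We keep the parameters and the tail-averaging of [17], and change how gradients are formed. Up to logarithms, [17] requires the following bag sizes:

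- $\tau^{(2r+1)/\alpha}$ for $r\ge\frac12$;
- $\tau^{(2+\nu)/\alpha}$ in the easy mis-specified case $2r+\nu>1$;
- $\tau^{(3-2r)/\alpha}$ in the hard case $2r+\nu\le1$.

Our exponent is never larger. It is strictly smaller for characteristic $G$. For the Hölder exponents $\alpha\le1$ of [17], our cost is at most $nN^2$ up to logarithms, compared with $n^2N^2$. Mis-specified problems no longer need several passes. In the hard case, the power of $\log n$ in the rate also decreases.

**Comparison to two-stage KRR.** The table treats the Gaussian outer kernel with characteristic $G$, $\frac12\le r\le1$ and $\tau=n^{1/(2r+\nu)}$. It lists the resources needed for the minimax rate, ignoring logarithms.

| | Bag size | Evaluations of $G$ | At $r=\nu=1$ |
|---|---|---|---|
| KRR [8, 21], SGD [17] | $\tau^{2r+1}$ | $n^2\tau^{4r+2}$ | $n^4$ |
| KRR [1] | at least $\tau^{r+1}$ | at least $n^2\tau^{2r+2}$ | at least $n^{10/3}$ |
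| Corollary 3.5 | $\tau$ | $n\tau$ | $n^{4/3}$ |
| Lower bound (Theorem 3.7) | any | $n\tau$ | $n^{4/3}$ |

The second row reflects the term $1/(\lambda N)$ in [1, Theorem 3.4]. Our number of evaluations is smaller even than the number $nN$ of sample points in the first two rows. The same holds for the random feature analysis of [23], whose risk bound contains a term of order $1/(N\lambda^4)$.

**Comparison to one-stage methods.** For $\frac12\le r\le1$, Nyström sampling by leverage scores attains the one-stage minimax rate with about $n\tau^\nu$ kernel evaluations [18, 20]. By Theorem 3.7, two-stage sampling requires $n\tau$. For $\nu<1$ it is thus polynomially more expensive, even when the bags are so large that nothing is lost statistically.

**Origin of the techniques.** Antithetic increments and randomized levels come from multilevel Monte Carlo [2, 11], and have been used inside SGD [12, 13]. Using independent copies of a noisy input to debias a gradient appears in [5]. Lemma A.2 is a version of the Nyström estimate of [20], which was applied to mean embeddings in [6]. Projection as a means of variance reduction is familiar from [15]. The covariance recursion in Appendix B follows the approach of [7, 14].

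Block kernels were used for lower bounds in [4], and blocks of two sizes in [9]. The recursion in Lemma C.1 is adapted from work on counting colourings [10].

**Some additional remarks.** Beyond work proportional to (3.2), the algorithm needs $O(m^3+Tm^2)$ arithmetic operations. The landmarks are orthogonalized once, and the changes of basis are applied once per batch.

Our optimality claim concerns kernel evaluations, in the worst case over $G$. It does not cover methods that exploit an explicit feature map of $G$. We do not know whether our cost is optimal for $\alpha<2$ or for $2r+\nu\le1$. Finally, (3.1) bounds the expected squared error, whereas [17] bounds a conditional expectation with high probability.

## Appendix A: First Results

In Appendices A and B, the hypotheses of Theorem 3.4 hold, and $\lesssim$ hides constants of the kind allowed there. Put $\epsilon=\vartheta^J$. Then
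$$n^{-3}\le\epsilon^2\le\lambda\le1,\qquad J+1\lesssim\Lambda,\qquad\bar\ell+1\lesssim\Lambda .$$

We use two concentration inequalities.

- **Pinelis** [19, Theorem 3.5]. If $\xi_1,\dots,\xi_q$ are independent centred vectors in a separable Hilbert space and $\|\xi_i\|\le a$, then $\mathbb P(\|q^{-1}\sum\xi_i\|\ge t)\le2e^{-qt^2/(2a^2)}$.
- **Bernstein** [22, Theorem 7.7.1]; see [16] for the passage to Hilbert spaces. Let $Y_i$ be independent centred self-adjoint Hilbert–Schmidt operators with $\|Y_i\|\le u$ and $\sum\mathbb EY_i^2\preceq V$. For $t\ge\|V\|^{1/2}+u/3$,
$$\mathbb P\Big(\lambda_{\max}\big(\textstyle\sum Y_i\big)>t\Big)\le4\,\frac{\operatorname{tr}V}{\|V\|}\exp\Big(-\frac{t^2/2}{\|V\|+ut/3}\Big).$$

### A.1 Increments and Landmarks

**Lemma A.1.** *We have $\|\Delta_j\|\lesssim\vartheta^j$. Moreover, $\bar K_x:=\sum_{j\le J}\mathbb E[\Delta_j\mid x]$ satisfies $\|\bar K_x\|\le2\kappa$ and $\|\bar K_x-K_{\mu_x}\|\lesssim\epsilon$.*

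*Proof.* The first claim follows from Assumption 3.1 and the indicator in the definition of $\Delta_j$.

Fix $x$. Let $\Delta_j^\circ$ be the increment without the indicator, and let $k_j$ be the mean of $K_{\hat\mu}$ for a sample of $q_j$ points. Then $\mathbb E\Delta_j^\circ=k_j-k_{j-1}$ for $j\ge1$. Since $\mathbb E\|\hat\mu'-\hat\mu''\|^2\le2\gamma^2/q_{j-1}$ and $\alpha\le2$, Jensen's inequality gives $\|k_j-k_{j-1}\|\lesssim\vartheta^j$. By continuity and bounded convergence, $k_j\to K_{\mu_x}$. Hence $\|k_J-K_{\mu_x}\|\lesssim\epsilon$.

Pinelis' inequality with $a=2\gamma$ and $q=q_{j-1}$ shows that each indicator vanishes with probability at most $2n^{-4}$. As $\|\Delta_j^\circ\|\le2\kappa$, we get $\|\bar K_x-k_J\|\le4\kappa Jn^{-4}$. Both remaining claims follow for $n\ge n_0$. ∎

**Lemma A.2.** *Let $X_1,\dots,X_k$, $1\le k\le n$, be i.i.d. in $\mathcal H_K$ with $\|X_i\|\le a$. Let $\Sigma=\mathbb E[X_1\otimes X_1]$, and let $\Pi$ project onto their span. With probability at least $1-n^{-9}$,*
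$$\|\Sigma^{1/2}(1-\Pi)\|^2\le s:=100a^2\Lambda/k.$$

*Proof.* We may assume $\|\Sigma\|>s$. Put $\tilde X_i=(\Sigma+s)^{-1/2}X_i$, $B=\Sigma(\Sigma+s)^{-1}$ and $u=a^2/s=k/(100\Lambda)$. Then $\|\tilde X_i\|^2\le u$, $\operatorname{tr}B\le u$ and $\frac12\le\|B\|\le1$.

Apply Bernstein's inequality to $Y_i=B-\tilde X_i\otimes\tilde X_i$ with $V=kuB$ and $t=k/2$. Outside an event of probability at most $8ue^{-k/(10u)}\le n^{-9}$,
$$\Sigma-\tfrac1k\textstyle\sum_iX_i\otimes X_i\preceq\frac12(\Sigma+s).$$
For $v$ orthogonal to all $X_i$, this gives $\langle v,\Sigma v\rangle\le s\|v\|^2$. ∎

Let $\Sigma_j=\mathbb E[\Delta_j\otimes\Delta_j]$, where $x$ is also averaged. Apply Lemma A.2 to the landmarks of order $j$ and level $\ell$ whenever there is at least one, and use also $\|\Sigma_j\|\lesssim\vartheta^{2j}$. A union bound gives an event $\mathcal G$, of probability at least $1-n^{-8}$, on which
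$$\|\Sigma_j^{1/2}(1-P_\ell)\|^2\lesssim\Lambda\min\{\vartheta^{2j},\vartheta^j2^{-\ell}\}\qquad(j\le J,\ -1\le\ell\le\bar\ell).\tag{A.1}$$
**Until Section B.3, we condition on landmarks in $\mathcal G$.**

Let $L^2$ now denote the space of square-integrable functions of $x$. It contains $L^2(\rho_\mu)$, and we extend $L_K$ by zero on the orthogonal complement. Define operators from $\mathcal H_K$ to $L^2$ by
$$Sv(x)=\langle v,K_{\mu_x}\rangle,\qquad\bar Sv(x)=\langle v,\bar K_x\rangle,\qquad\hat S=\bar SP.$$
Then $SS^*=L_K$. Put $\psi_x=P\bar K_x$, $A=\hat S^*\hat S=\mathbb E[\psi_x\otimes\psi_x]$ and $\hat L=\hat S\hat S^*$. By Lemma A.1, $\eta\|A\|\le1$.

Jensen's inequality gives $\|\bar Sv\|\le\sum_j\|\Sigma_j^{1/2}v\|$. With Lemma A.1 and (A.1), this yields
$$\|S-\bar S\|\lesssim\epsilon,\qquad\|\bar S(1-P_\ell)\|^2\lesssim\Lambda2^{-\ell},\qquad\|\bar S(1-P)\|^2\lesssim\lambda^{r\vee1}.\tag{A.2}$$
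In particular $\|S-\hat S\|^2\lesssim\lambda$, and so
$$S^*S+\lambda\preceq C(A+\lambda),\qquad L_K+\lambda\preceq C(\hat L+\lambda).\tag{A.3}$$

### A.2 Moments of a Sketch

**Lemma A.3.** *Let $\Gamma_x=\mathbb E[\phi\otimes\phi\mid x]$. Then $\mathbb E[\phi\mid x]=\psi_x$, and for a constant $c_1$:*

1. *$\mathbb E\Gamma_x\preceq A+c_1\lambda$;*
2. *$\operatorname{tr}\Gamma_x\le b/(2\eta)$ for all $x$;*
3. *$\mathbb E\big[\|A^{1/2}(\phi-\psi_x)\|^2\mid x\big]\lesssim\lambda$ for all $x$.*

*Proof.* Write $D_\ell=P_\ell-P_{\ell-1}$. These are mutually orthogonal projections with sum $P$. Given $x$, the $\bar\Delta_{j\ell}$ are independent, with mean $\mathbb E[\Delta_j\mid x]$ and covariance at most $w_{j\ell}^{-1}\mathbb E[\Delta_j\otimes\Delta_j\mid x]$. This gives the mean of $\phi$, and
$$\Gamma_x-\psi_x\otimes\psi_x\preceq\sum_{j,\ell}w_{j\ell}^{-1}D_\ell\,\mathbb E[\Delta_j\otimes\Delta_j\mid x]\,D_\ell.$$
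The sum has $O(\Lambda^2)$ terms.

(1) After averaging over $x$, each term has norm $\lesssim\lambda/\Lambda^2$, by (A.1) at level $\ell-1$.

(2) Use $\sum_\ell\|D_\ell\Delta_j\|^2\lesssim\vartheta^{2j}$, $w_{j\ell}\ge w_{j\bar\ell}$ and $m\ge\Lambda\tau$. Then
$$\operatorname{tr}\Gamma_x\lesssim1+\sum_j\frac{\max\{1,\vartheta^jm\}}{\tau\Lambda^3}\lesssim\frac m{\tau\Lambda}.$$
For $n\ge n_0$, it follows that $\operatorname{tr}\Gamma_x\le m/(2\tau)\le b/(2\eta)$.

(3) By (A.2), $\|A^{1/2}D_\ell\|^2=\|\bar SD_\ell\|^2\lesssim\Lambda2^{-\ell}$. Each term therefore contributes $\lesssim\Lambda2^{-\ell}\vartheta^{2j}/w_{j\ell}\le\lambda/\Lambda^2$. ∎

### A.3 Transfer of the Source Condition

**Lemma A.4.** *Let $0<a\le r$ and $\|h\|_{L^2}\le1$. Then $L_K^ah=(\hat L+\lambda)^av+f'$ with $\|v\|\lesssim1$ and $\|f'\|\lesssim\epsilon+\lambda^r$. If $a\le\frac12$, one can take $f'=0$.*

*Proof.* For $a\le\frac12$, (A.3) and the operator monotonicity of $t^{2a}$ give $\|(\hat L+\lambda)^{-a}L_K^a\|\lesssim1$.

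Let $\frac12<a\le1$. By polar decomposition, $L_K^ah=Sw$ with $w=(S^*S)^{a-1/2}h'$ and $\|h'\|\le1$. The same monotonicity argument gives $w=(A+\lambda)^{a-1/2}v'$ with $\|v'\|\lesssim1$. Since $A$ vanishes on the range of $1-P$,
$$Sw=(\hat L+\lambda)^{a-1/2}\hat Sv'+\lambda^{a-1/2}\bar S(1-P)v'+(S-\bar S)w.$$
By (A.2), applying $(\hat L+\lambda)^{-a}$ to the first two terms gives vectors of norm $\lesssim1$. Take $f'$ to be the third term.

For $a>1$, argue by induction on $\lceil a\rceil$. By (A.2),
$$\|L_K-\hat L\|\le\|SS^*-\bar S\bar S^*\|+\|\bar S(1-P)\|^2\lesssim\epsilon+\lambda^r.$$
Write $L_K^ah=\hat LL_K^{a-1}h+(L_K-\hat L)L_K^{a-1}h$. Insert the representation of $L_K^{a-1}h$ in the first term and use $\|\hat L(\hat L+\lambda)^{-1}\|\le1$. ∎

## Appendix B: Results for Tail-Averaged Sketched SGD

We split $h_t=u_t+e_t$, where $u_t=\mathbb Eh_t$. A bar denotes the tail average. All iterates lie in the range of $P$. Put
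$$U=\tau^{(1-2r)_+}+\tau^2\epsilon^2\chi^2,$$
so that $U\lesssim\tau$. Given $x$, the variables $y,\phi,\phi'$ are independent.

### B.1 Bounding the Bias

**Proposition B.1.** *Let $\omega_t(x)=\mathbb E[(\langle u_t,\phi\rangle-f_\rho(\mu_x))^2\mid x]$. Then*
$$\max_{t\le T}\|u_t\|^2\lesssim U,\qquad\eta\sum_{t<T}\mathbb E\omega_t\lesssim U,\qquad\|S\bar u-f_\rho\|^2\lesssim\lambda^{2r}+\epsilon^2\big(\tau^{(1-2r)_+}+\chi^2\tau\big).$$

*Proof.* By conditional independence, $u_{t+1}=(1-\eta A)u_t+\eta\,\mathbb E[y\psi_x]$. Let $\bar f(x)=\mathbb E[y\mid x]$. Since $S^*(\bar f-f_\rho)=0$,
$$\mathbb E[y\psi_x]=\hat S^*f_\rho+z,\qquad z=P(\bar S-S)^*(\bar f-f_\rho),\qquad\|z\|\lesssim\epsilon\chi.$$
Let $g_t(\sigma)=\eta\sum_{i<t}(1-\eta\sigma)^i$. For $t\le T$ and $0\le\sigma\le1/\eta$, we have $0\le g_t(\sigma)\le2/(\sigma+\lambda)$. Moreover,
$$u_t=g_t(A)(\hat S^*f_\rho+z),\qquad\hat Su_t-f_\rho=-(1-\eta\hat L)^tf_\rho+\hat Sg_t(A)z.\tag{B.1}$$
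The last term has squared norm $\lesssim\tau\epsilon^2\chi^2\le\lambda U$.

Lemma A.4 with $a=r\wedge\frac12$ gives $\|(\hat L+\lambda)^{-1/2}f_\rho\|^2\lesssim\tau^{(1-2r)_+}$. Together with (B.1), this proves the first claim.

By Lemma A.3, $\mathbb E\omega_t\le\|\hat Su_t-f_\rho\|^2+c_1\lambda\|u_t\|^2$. The second claim now follows from (B.1), because $\eta\sum_{t<T}(1-\eta\sigma)^{2t}\le2/(\sigma+\lambda)$.

For $t\ge T/2$, we have $(1-\eta\sigma)^t(\sigma+\lambda)^r\lesssim\lambda^r$. So Lemma A.4 with $a=r$ gives $\|(1-\eta\hat L)^tf_\rho\|\lesssim\lambda^r+\epsilon$. Finally, $\|(S-\hat S)u_t\|^2=\|(S-\bar S)u_t\|^2\lesssim\epsilon^2U$. Since $\epsilon^2\tau\le1$, the third claim follows. ∎

### B.2 Bounding the Variance

**Proposition B.2.** *We have $\max_{t\le T}\mathbb E\|e_t\|^2\lesssim\tau$ and*
$$\mathbb E\|S\bar e\|^2\lesssim\frac{\mathcal N(\lambda)}{bT}+\Big(\frac1{bT}+\epsilon^2\Big)U.$$

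*Proof.* We work on the range of $P$, which has dimension $\lesssim m$. We have $e_0=0$ and $e_{t+1}=(1-\eta A)e_t+\eta\zeta_t$, where the centred negative gradients $\zeta_t$ are martingale differences. Put $Z_t=\mathbb E[e_t\otimes e_t]$ and $\Xi_t=\mathbb E[\zeta_t\otimes\zeta_t]$. Since $e_t$ is centred and independent of the current batch,
$$Z_{t+1}=(1-\eta A)Z_t(1-\eta A)+\eta^2\Xi_t,\qquad\Xi_t\preceq\frac1b\,\mathbb E\Big[\big(8M^2+2\omega_t(x)+\operatorname{tr}(Z_t\Gamma_x)\big)\Gamma_x\Big].$$

**(1) Splitting the covariance.** Define $a_t=16M^2(\eta/b)(1+c_1/T)^t$, $B_0=0$, and
$$\Omega_t(x)=2\omega_t(x)+\operatorname{tr}(B_t\Gamma_x),\qquad B_{t+1}=(1-\eta A)B_t(1-\eta A)+\frac{\eta^2}b\mathbb E[\Omega_t(x)\Gamma_x].$$
We claim that $Z_t\preceq a_t+B_t$. This is clear for $t=0$. If it holds at $t$, then Lemma A.3(1)–(2) and $8M^2/b\le a_t/(2\eta)$ give
$$\Xi_t\preceq\frac{a_t}\eta(A+c_1\lambda)+\frac1b\mathbb E[\Omega_t(x)\Gamma_x].\tag{B.2}$$
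Since $(1-\eta A)^2+\eta(A+c_1\lambda)\preceq1+c_1/T$, the claim holds at $t+1$. Note that $a_t\lesssim\eta/b$ for $t\le T$.

**(2) Bounding $B_t$.** By Lemma A.3(1), $\mathbb E\Omega_t\le2\mathbb E\omega_t+\operatorname{tr}(AB_t)+c_1\lambda\operatorname{tr}B_t$. Taking traces in the recursion and using Lemma A.3(2), we obtain
$$\operatorname{tr}B_{t+1}+\frac\eta2\operatorname{tr}(AB_t)\le\Big(1+\frac{c_1}T\Big)\operatorname{tr}B_t+\eta\,\mathbb E\omega_t.$$
Iterating this and using Proposition B.1 gives $\operatorname{tr}B_t\lesssim U$. Summing it over $t$ then gives $\eta\sum_{t<T}\operatorname{tr}(AB_t)\lesssim U$. Hence
$$\sum_{t<T}\mathbb E\Omega_t\lesssim U/\eta.\tag{B.3}$$
Also $\operatorname{tr}Z_t\lesssim m\eta/b+U\lesssim\tau$, which is the first claim.

**(3) Averaging.** We can write $\bar e=\sum_{t<T}W_t\zeta_t$, where
$$W_t=\frac{2\eta}T\sum_{i=\max\{t,T/2\}+1}^T(1-\eta A)^{i-1-t},\qquad0\preceq W_t\preceq\frac4T(A+\lambda)^{-1}.$$
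Thus $\mathbb E\|S\bar e\|^2=\sum_t\operatorname{tr}(SW_t\Xi_tW_tS^*)$. We insert the two terms of (B.2) in turn.

Let $A_0=PS^*SP$. By (A.3), the first term contributes at most a constant times
$$\frac1{bT}\operatorname{tr}\big(A_0(A+\lambda)^{-1}\big)\lesssim\frac1{bT}\operatorname{tr}\big(A_0(A_0+\lambda)^{-1}\big)\le\frac{\mathcal N(\lambda)}{bT}.$$
The last step holds because compression does not increase the eigenvalues of a positive operator.

For the second term, (A.2) gives
$$\|SW_t\phi\|\lesssim\|A^{1/2}W_t\psi_x\|+\|W_t\|\,\|A^{1/2}(\phi-\psi_x)\|+\epsilon\|W_t\|\,\|\phi\|.$$
By Lemma A.3(2)–(3), uniformly in $x$,
$$\operatorname{tr}(SW_t\Gamma_xW_tS^*)\lesssim\frac{\tau+\tau^2\lambda+\epsilon^2\tau^2b/\eta}{T^2}\lesssim\frac\tau{T^2}\big(1+\epsilon^2bT\big).$$
By (B.3), the second term therefore contributes $\lesssim U\big(1/(bT)+\epsilon^2\big)$. ∎

### B.3 Proofs of the Upper Bounds

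*Proof of Theorem 3.4.* **Risk.** Since $\tau\le bT$ and $\epsilon^2\tau\le1$,
$$\Big(\frac1{bT}+\epsilon^2\Big)U\lesssim\frac1{bT}+\tau^{-2r}+\epsilon^2\big(\tau^{(1-2r)_+}+\chi^2\tau\big).$$
So Propositions B.1 and B.2 give (3.1) for $\bar h_T$, conditionally on any landmarks in $\mathcal G$. They also give $\mathbb E\|\bar h_T\|^2\lesssim\tau\le n$. The cut-off therefore acts with probability $\lesssim1/n$, and when it acts the excess risk is at most $M^2$. The complement of $\mathcal G$ contributes at most $n^{-8}(\kappa n+M)^2$. This proves (3.1).

**Bag size.** A sketch uses at most
$$\sum_{j,\ell}(1+w_{j\ell})q_j\lesssim\Lambda^22^J+\Lambda^6\tau2^{(1-\alpha)_+J}\lesssim\Lambda^6\max\{\tau,2^J\}$$
points, where we used $\tau\le2^{\alpha J}$. A landmark bag uses at most $2q_J$ points.

**Cost.** Since $2\vartheta\ge1$, the landmarks of level $\ell$ involve
$$n_\ell\le\sum_j\vartheta^j2^\ell q_j\lesssim\Lambda^22^\ell(2\vartheta)^J$$
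points. Note that $(2\vartheta)^{2J}=2^{(2-\alpha)J}$. The Gram matrix of all landmarks thus costs $n_{\bar\ell}^2\lesssim\Lambda^6\tau^{2(r\vee1)}2^{(2-\alpha)J}$.

To express $(P_\ell-P_{\ell-1})\Delta_j$ in terms of the landmarks, we need only the inner products of $\Delta_j$ with those of level $\ell$. By (2.1), this takes at most $q_j^2+q_jn_\ell$ evaluations. The expected number of increments in $\bar\Delta_{j\ell}$ is at most $2w_{j\ell}$, and
$$w_{j\ell}(q_j^2+q_jn_\ell)\le\tau\Lambda^3\big(\vartheta^{2j}q_j^2+\vartheta^j2^{-\ell}q_jn_\ell\big)\lesssim\tau\Lambda^62^{(2-\alpha)J}.$$
Summing over the $O(\Lambda^2)$ pairs $(j,\ell)$ and the $2bT$ sketches gives (3.2). No other evaluations are needed. ∎

*Proof of Corollaries 3.5 and 3.6.* In all cases $2^{\alpha J}\le4\tau^{2r+1}\lesssim n^2$. The choice of $J$ makes the last term of (3.1) $\lesssim\tau^{-2r}$.

If $2r+\nu>1$, then $r\vee1<2r+\nu$, so $m\le bT$ for large $n$. Also $\tau^\nu/n\asymp\tau^{-2r}$ and $\tau^{2(r\vee1)}\lesssim n\tau$.

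If $2r+\nu\le1$, then $m\le2\Lambda\tau=n/4$. Also $\tau^\nu/n\le\tau^{-2r}$ and $\tau^2\le n\tau$.

In both cases, substitution in (3.1) and (3.2) gives the claims. ∎

*Proof of Corollary 3.8.* The lower bound is Theorem 3.7. For the upper bound, apply Corollary 3.5 or 3.6(1) to the first
$$\min\Big\{n,\ \big\lfloor c(Q/\log^8Q)^{\frac{2r+\nu}{2r+\nu+1}}\big\rfloor\Big\}$$
bags, with $c$ small enough that the cost is at most $Q$. ∎

## Appendix C: Proof of the Lower Bound

The notation of this appendix is independent of Section 2.3 and Appendices A and B.

### C.1 The Hard Problems

For a large constant $C_0\ge100$ and a small constant $c_0\le\frac12$, chosen in this order, put
$$\Theta=\min\big\{n^{\frac1{2r+\nu}},Q^{\frac1{2r+\nu+1}}\big\},\quad m=8\lceil\Theta^\nu\rceil,\quad d=\lceil C_0m^{1/\nu-1}\rceil,\quad D=md,\quad\varepsilon=c_0D^{-r}.$$
Then $D\asymp\Theta$. With $n_*=\min\{n,Q/D\}$, we have
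$$\varepsilon^2n_*\le Cc_0^2m,\tag{C.1}$$
where $C$ does not depend on $c_0$.

Let $\mathcal X=\{1,\dots,m\}\times\mathbb Z_d$ and $G(s,s')=\mathbf 1\{s=s'\}$. This kernel is characteristic. A measure of *class* $k$ is uniform on $\{k\}\times\mathbb Z_d$. Its embedding is denoted $\mu_k$. Class $k$ has probability $p_k=2/(3m)$ if $k\le m/2$, and $p_k=4/(3m)$ otherwise.

For $\omega\in\{\pm1\}^{m/2}$, set $\theta_{2l}=-\theta_{2l-1}=\varepsilon\omega_l$. The labels are $y=\pm1$, with $\mathbb P(y\mid k)=(1+y\theta_k)/2$. Thus $f_\rho(\mu_k)=\theta_k$. The labels are marginally uniform for every $\omega$.

We check that these problems lie in $\mathcal P$. The $\mu_k$ are orthogonal with squared norm $1/d$. By (3.4),
$$K(\mu_k,\mu_{k'})=\text{const}+g\,\mathbf 1\{k=k'\},\qquad c_-/d\le g\le c_+/d.$$
So $L_K$ is multiplication by $gp_k$ plus an operator of rank at most one. All eigenvalues but the largest are at most $2c_+/D$. Using $u/(1+u)\le u^\nu$, we get
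$$\mathcal N(t)\le\big(\kappa^{2\nu}+m(2c_+/D)^\nu\big)t^{-\nu}\le c_\nu t^{-\nu}$$
for large $C_0$. The restriction of $\theta$ to either half of the classes sums to zero. It is therefore an eigenfunction of $L_K$, with eigenvalue at least $2c_-/(3D)$. Hence Assumption 3.2 holds for small $c_0$.

### C.2 Conditioning on Negative Answers

An answer $G=0$ makes two bags dependent. The next lemma controls this dependence.

Fix $\omega$ and labels $y_j$. For $s\in[0,1]$, define probability vectors on $\mathcal X$ by
$$w_j^s(k,c)=p_k(1+sy_j\theta_k)/d.$$
They satisfy $w_j^s\le2/D$ and $|\partial_s\log w_j^s|\le2\varepsilon$.

A *system* consists of finitely many variables $Z_j=(k_j,c_j)\in\mathcal X$ and constraints of two kinds. A unary constraint has the form $Z_j\ne z$. A binary constraint has the form $Z_j\ne\sigma(Z_i)$, with $i\ne j$ and $\sigma$ a permutation of $\mathcal X$. The system is *admissible* if each $Z_j$ occurs in $t_j\le D/100$ constraints. Let $\mathbb P_s$ be the law $\bigotimes_jw_j^s$ conditioned on all constraints. The law $\mathbb P_0$ does not depend on $\omega$. Write $\mathbf e_k$ for the standard basis of $\mathbb R^m$.

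**Lemma C.1.** *In an admissible system the following hold.*

1. *Under $\mathbb P_s$, the law of $Z_j$ given the other variables is at most $3/D$ at every point. It is within $\ell^1$-distance $4t_j/D$ of $w_j^s$. The same holds for the marginal law of $Z_j$.*
2. *For $z=(k,c)$, we have $\mathbb P_1(Z_j=z)=\mathbb P_0(Z_j=z)(1+y_j\theta_k)e^\xi$ with $|\xi|\le25\varepsilon t_j/D$.*
3. *For all $v\in\mathbb R^m$ and real $a_j$, $\ \mathbb E_1\|v+\sum_ja_j\mathbf e_{k_j}\|_2^2\ge\frac18\sum_ja_j^2$.*

*Proof.* **(1)** Given the other variables, at most $t_j$ values are forbidden. Their total mass is at most $2t_j/D\le1/50$. Renormalizing gives the conditional claims, and averaging gives the marginal ones.

**(2)** If a unary constraint excludes $z$, both sides vanish. For all other $z$, we show by induction on the number of variables that $\mathbb P_s(Z_j=z)>0$ and
$$\big|\partial_s\log\mathbb P_s(Z_j=z)-\partial_s\log w_j^s(z)\big|\le25\varepsilon t_j/D.\tag{C.2}$$
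Integration over $s$ then gives the claim. Note that (C.2) implies $|\partial_s\log\mathbb P_s(Z_j=z)|\le3\varepsilon$.

Delete $Z_j$ and its constraints. Let $\varrho_s(z)$ be the probability, in the reduced system, that the value $Z_j=z$ satisfies the deleted constraints. Then
$$\mathbb P_s(Z_j=z)=w_j^s(z)\varrho_s(z)/\mathcal Z_s,\qquad\mathcal Z_s=\sum_zw_j^s(z)\varrho_s(z)\ge1-2t_j/D.$$
Setting $Z_j=z$ turns each deleted binary constraint into a unary constraint on another variable. Impose these one at a time. For $z$ not excluded, this gives $\varrho_s(z)=\prod_i(1-\pi_i)$ with at most $t_j$ factors. Each $\pi_i$ is a one-point marginal in an admissible system with one variable fewer. If $Z_j$ is the only variable, the product is empty.

By (1), $\pi_i\le3/D$. By induction, either $\pi_i\equiv0$ or $|\partial_s\log\pi_i|\le3\varepsilon$. Hence $\varrho_s(z)>0$ and $|\partial_s\log\varrho_s(z)|\le10\varepsilon t_j/D$. Since $\sum_z\partial_sw_j^s(z)=0$,
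$$|\partial_s\mathcal Z_s|\le\sum_z|\partial_sw_j^s|(1-\varrho_s)+\sum_zw_j^s|\partial_s\varrho_s|\le(4+10\mathcal Z_s)\,\varepsilon t_j/D.$$
Thus $|\partial_s\log\mathcal Z_s|\le15\varepsilon t_j/D$, and (C.2) follows.

**(3)** Let $\xi_j=\mathbf e_{k_j}-\mathbb E_1[\mathbf e_{k_j}\mid Z_{-j}]$, where $Z_{-j}$ denotes the other variables. Then $\xi_j$ is orthogonal to every function of $Z_{-j}$. By (1), each class has conditional probability at most $3/m$. So
$$\mathbb E_1\langle\mathbf e_{k_j},\xi_j\rangle=\mathbb E_1\|\xi_j\|_2^2\in[\tfrac12,1].$$

Let $t_{ij}$ be the number of constraints between $Z_i$ and $Z_j$. If we ignore them in the conditional mean defining $\xi_j$, then $\xi_j$ becomes a function of $Z_{-i}$. This changes it by at most $6t_{ij}/D$ in $\ell^1$. As $\|\xi_i\|_\infty\le1$, we get $|\mathbb E_1\langle\xi_i,\xi_j\rangle|\le6t_{ij}/D$. For $Y=\sum_ja_j\xi_j$, it follows that
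$$\mathbb E_1\|Y\|_2^2\le2\sum_ja_j^2,\qquad\mathbb E_1\Big\langle v+\sum_ja_j\mathbf e_{k_j},Y\Big\rangle\ge\frac12\sum_ja_j^2.$$
The Cauchy–Schwarz inequality finishes the proof. ∎

### C.3 Bounding the Information

Draw $\omega$ uniformly. Generate the points of bag $j$ as $(k_j,c_j+o_{j,i})$, where the shift $c_j$ and the offsets $o_{j,i}$ are independent and uniform on $\mathbb Z_d$. This gives the correct law. Call $Z_j=(k_j,c_j)$ the *state* of the bag.

We give the procedure all offsets, as well as the states of any unlabelled test bags. Evaluations within a bag are then known. An evaluation between bags $i\ne j$ asks whether $Z_j=\sigma(Z_i)$ for a known shift $\sigma$. Call this a *query*. We may assume that no evaluation is repeated, so there are finitely many queries.

We also reveal states of labelled bags. If $n\le Q/D$, we reveal all of them at the start. Otherwise we use two rules:

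- After a positive answer, both states are revealed.
- A hidden state is revealed once its bag has occurred in $\lfloor D/100\rfloor$ queries.

Let $V$ be the full record, including the labels, the offsets and the procedure's random seed. At every stage, the record restricts the hidden states exactly through the negative answers. Given $\omega$ and the record so far, the hidden states therefore have the law $\mathbb P_1$ of an admissible system. In the reference experiment with $\theta=0$, they have the law $\mathbb P_0$ of the same system.

**Lemma C.2.** *For small $c_0$, the posterior means $\bar\omega_l=\mathbb E[\omega_l\mid V]$ satisfy $\sum_l\mathbb E\bar\omega_l^2\le m/32$.*

*Proof.* We bound the Kullback–Leibler divergence of the law of $V$ given $\omega$ from its law in the reference experiment. We use the chain rule and bound each conditional divergence by the $\chi^2$-divergence. The labels, offsets, seed and test states have the same law in both experiments.

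By Lemma C.1(2), revealing one state has likelihood ratio $1+O(\varepsilon)$. It contributes $O(\varepsilon^2)$.

Next consider a query that involves a hidden bag. Its outcome is either "no", or "yes" together with the two states. Each positive outcome has a probability that is a product of at most two marginals of admissible systems. Its likelihood ratio is therefore $1+O(\varepsilon)$. By Lemma C.1(1), the positive outcomes have total probability at most $3/D$. So the probability of "no" is at least $1-3/D$, and it differs by $O(\varepsilon/D)$ between the experiments. The query thus contributes $O(\varepsilon^2/D)$.

If all states are revealed at the start, the total is $O(\varepsilon^2n)$. Otherwise there are, in expectation, at most $Q$ queries and $O(Q/D)$ uses of the second rule. In both cases the divergence is $O(\varepsilon^2n_*)$.

Its average over $\omega$ bounds the mutual information $I(\omega;V)$. So (C.1) gives $I(\omega;V)\le m/64$ for small $c_0$. By Pinsker's inequality and the independence of the $\omega_l$,
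$$\tfrac12\sum_l\mathbb E\bar\omega_l^2\le\sum_lI(\omega_l;V)\le I(\omega;V).\qquad∎$$

### C.4 Proof of Theorem 3.7

**Part 2.** Let $\hat p_l$ be the fraction of test bags in the classes $2l-1$ and $2l$. Since $n'\ge m$, we have $\mathbb E\sum_l\hat p_l^2\le8/(3m)+1/n'\le4/m$. The mean squared error is at least the average posterior variance. By the Cauchy–Schwarz inequality and Lemma C.2, this is
$$\varepsilon^2\Big(1-\mathbb E\sum_l\hat p_l\bar\omega_l^2\Big)\ge\varepsilon^2\big(1-\sqrt{1/8}\big).$$
Since $\varepsilon^2\asymp\Theta^{-2r}\asymp\delta(n,Q)$, the claim follows.

**Part 1.** Here Lemma C.2 alone is not enough, because the expansion may use bags that were never queried. We show that such bags can essentially only produce a multiple of $(p_k\theta_k)_k$.

If $\tilde\mu$ is supported on bag $j$, then $\|\tilde\mu\|$ is determined by $V$, and $\langle\tilde\mu,\mu_k\rangle=\mathbf 1\{k_j=k\}/d$. By (2.1), the vector $H=(\hat h(\mu_k))_{k\le m}$ therefore has the form
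$$H=v+\sum_{j\in\mathcal U}a_j\mathbf e_{k_j}.$$
Here $\mathcal U$ is the set of bags still hidden at the end, and $v$ and the $a_j$ are functions of $V$.

Let $\mathcal R^2=\mathbb E\|H-\theta\|_2^2$, which we may assume finite. Apply Lemma C.1(3) conditionally on $(V,\omega)$. Also note that $t_j\le D/100$, and that $\sum_jt_j$ is at most twice the number of queries. These facts give
$$\mathbb E\sum_{j\in\mathcal U}a_j^2\le8\mathcal R^2,\qquad\mathbb E\sum_{j\in\mathcal U}(t_j/D)^2\le n_*.\tag{C.3}$$

By Lemma C.1(1)–(2),
$$\mathbb E[\mathbf e_{k_j}\mid V,\omega]=\mathbb E_0[\mathbf e_{k_j}]+y_j(p_k\theta_k)_k+\mathrm{err}_j,\qquad\|\mathrm{err}_j\|_1\le C\varepsilon t_j/D.$$
Put $v'=v+\sum_{\mathcal U}a_j\mathbb E_0[\mathbf e_{k_j}]$ and $B=\sum_{\mathcal U}a_jy_j$. Both are functions of $V$. Then
$$\mathbb E[H-\theta\mid V,\omega]=\big(v_k'+(Bp_k-1)\theta_k\big)_k+\sum_{j\in\mathcal U}a_j\,\mathrm{err}_j.$$
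Using the Cauchy–Schwarz inequality, (C.3) and (C.1), we obtain
$$\mathbb E\sum_k\big|v_k'+(Bp_k-1)\theta_k\big|\le\sqrt m\,\mathcal R+C\varepsilon\sqrt{n_*}\,\mathcal R\le C\sqrt m\,\mathcal R.\tag{C.4}$$

We now bound the left-hand side of (C.4) from below. The two values of $p_k$ differ by a factor of two. So, whatever $B$ is, $|Bp_k-1|\ge\frac13$ on at least one half of the classes. For any functions $u,u'$ of $V$,
$$\mathbb E\big[\,|u+u'\omega_l|\ \big|\ V\big]\ge|u'|(1-|\bar\omega_l|).$$
By Lemma C.2, $\mathbb E\sum_l|\bar\omega_l|\le m/8$. Hence the left-hand side of (C.4) is at least
$$\frac\varepsilon3\Big(\frac m2-2\,\mathbb E\sum_l|\bar\omega_l|\Big)\ge\frac{\varepsilon m}{12}.$$
It follows that $\mathcal R^2\ge cm\varepsilon^2$. The excess risk, averaged over $\omega$, is at least $\frac2{3m}\mathcal R^2\ge c'\varepsilon^2$. Since $\varepsilon^2\asymp\delta(n,Q)$, the proof is complete. ∎
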